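\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\WP}{\mathbb{WP}}
\newcommand{\ol}{\overline}

\title{A Median Argument for Condorcet's Jury Theorem\\ with Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meir and Ghalme studied two-candidate elections in which each of $N$ voters
abstains when her cost exceeds her perceived pivotality. Their main theorem
concerns equilibrium cost thresholds that approach, from the right, a point
where the candidates have equal positive support and where one of them pulls
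ahead with a positive finite slope. That candidate's winning probability tends
to $1$, to a constant strictly between $\frac12$ and $1$, or to $\frac12$,
according as $\sqrt N$ times the distance to the point tends to infinity, to a
positive constant, or to zero.

We give a short proof of this theorem, including the value of the constant,
without invoking a central limit theorem. Given the turnout, the election is
decided by the median of a uniform sample, whose density is an explicit
polynomial. Dominated convergence and Chebyshev's inequality then yield one
formula for all three cases.
\end{abstract}

\section{Introduction}

Suppose that $N$ people choose between $A$ and $B$ by majority, and that each
of them independently favors $A$ with a fixed probability above one half.
Condorcet's Jury Theorem (CJT) says that $A$ wins with probability tending to
$1$. When voting is costly this conclusion is in doubt, since the people who
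turn out need not resemble the population.

In the Calculus of Voting \citep{downs,riker}, a citizen turns out when her
chance of deciding the election outweighs her normalized cost. \citet{MG}
replace this chance by a perceived one, which depends on the expected turnout
and margin. They find equilibria with substantial turnout in which the race is
almost tied, and their main theorem (Theorem~10 there) determines how likely
the leader is to win. Our question is how little probability theory this
theorem requires.

\paragraph{The Gaussian approximation}
The proof of \citet{MG} replaces the multinomial vote counts by two correlated
normal variables. It estimates the mean and variance of their difference,
linearizes the margin using bounds on second derivatives, and then treats three
regimes in turn. The law of a single ballot changes with $N$, so the first step
rests on a result such as the Lindeberg--Feller or Berry--Esseen theorem. An
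earlier version \citep{GM} handles polynomial pivotality models by a normal
approximation to the binomial. It notes that the turnout is itself random, but
treats the effect as negligible. We know of no other proof.

\paragraph{Other jury theorems}
Under full participation, \citet{BP} identified $1/\sqrt N$ as the critical
size of the jurors' average advantage. In a different model of abstention,
\citet{karge} obtains a jury theorem from Hoeffding's inequality. Such tail
bounds can show that a winning probability tends to $1$, but they do not
identify a limit below $1$.

\paragraph{Sample medians}
The tool we use is classical. A binomial tail is the distribution function of a
uniform order statistic \citep[Ch.~2]{DN}, and the picture of uniform points
falling on either side of a mark goes back to \citet{bayes}. Laplace derived
the normal limit of a sample median from its density \citep[see][]{stigler},
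and the passage from densities to distribution functions is in the spirit of
\citet{scheffe}. More recently, \citet{HS} used the median of a uniform sample
to derive Stirling's formula.

\subsection{Our Contribution}

We observe that, once we condition on the turnout, the theorem of Meir and
Ghalme is a statement about this median. The limit law of the median
(Lemma~\ref{lem:median}) is not new, and we prove it in full. Our contribution
is the reduction to it, which makes the multinomial approximation, the
covariance calculation, the second-order estimate of the margin and the case
analysis unnecessary. Stirling's formula is not needed either, because the
normalizing constant of the density cancels.

\paragraph{Our Results:}
Let $n$ be the expected turnout and $\ell$ the expected relative lead of $A$.
If $n\to\infty$ and $\ell\sqrt n\to z\in[-\infty,\infty]$, then $A$ wins with
probability tending to $\Phi(z)$, where $\Phi$ is the standard normal
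distribution function (Proposition~\ref{prop:turnout}). One difference quotient
then gives the main theorem (Theorem~\ref{thm:main}). As in the original proof,
the limit of the thresholds must be a point of equal support at which $A$ pulls
ahead with a positive slope. Appendix~\ref{apx:tangent} shows that the slope
condition cannot be dropped.

\section{Model}

We recall the model of \citet{MG}.

\subsection{Voters and Support Functions}

Each of $N$ voters has a cost in $[0,1]$ and a preferred candidate in
$\{A,B\}$, and these pairs are drawn i.i.d. The \emph{support function}
$s_T(c)$ is the probability that a voter prefers $T$ and has cost at most $c$.
Both support functions are continuous and non-decreasing on $[0,1]$. We write
$s:=s_A+s_B$.

Under the \emph{threshold profile} $c$, the voters with cost at most $c$ are
\emph{active} and vote for their preferred candidate, while the others abstain.
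When $s(c)>0$, the expected turnout, the \emph{lead} of $A$ and the
\emph{margin} are
\[
 n(c,N):=N s(c),\qquad
 \ell(c):=\frac{s_A(c)-s_B(c)}{s(c)},\qquad
 m(c):=|\ell(c)|.
\]

\subsection{Perceived Pivotality}

A \emph{Perceived Pivotality Model} (PPM) is a continuous function $p(n,m)$
with values in $(0,1]$ that is non-increasing in each argument. It has
\emph{vanishing pivotality} if $\lim_{n\to\infty}p(n,m)=0$ for every $m>0$. A
threshold $c$ is an \emph{election equilibrium} for population size $N$ if
\begin{equation}\label{eq:equilibrium}
 c=p\bigl(n(c,N),m(c)\bigr).
\end{equation}

\subsection{Issues and Elections}

An \emph{issue} $I=(s_A,s_B,p)$ specifies one election for each $N$.

\begin{definition}[Issue equilibrium]
An \emph{equilibrium} of $I$ is a convergent sequence $\ol c=(c_N)_N$ in which
$c_N$ is an election equilibrium for population size $N$. Let $c^*$ be its
limit. The equilibrium is \emph{nontrivial} if $c^*>0$, and it is a
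\emph{right equilibrium} if $c_N>c^*$ for all $N$.
\end{definition}

\section{Equilibrium Limits}

\begin{definition}[Pivot point]
A \emph{pivot point} is a cost $c^*\in(0,1)$ with $s_A(c^*)=s_B(c^*)>0$.
\end{definition}

Meir and Ghalme assume that the support functions meet at finitely many points,
which makes the positivity automatic. The following part of their Theorem~8
explains why pivot points are the limits of interest. For completeness we prove
it in Appendix~\ref{apx:proofs}.

\begin{proposition}\label{prop:pivot}
If $p$ has vanishing pivotality and $s_A,s_B$ agree at only finitely many
points, then the limit of every nontrivial right equilibrium is a pivot point.
\end{proposition}

\section{Jury Theorems for Pivot Points}

Let $\WP_A(I,N,c)$ be the probability that $A$ receives strictly more votes
than $B$ under the threshold profile $c$, and let
$\WP_A(I,\ol c):=\lim_{N}\WP_A(I,N,c_N)$. We set $\Phi(-\infty):=0$ and
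$\Phi(\infty):=1$, so that $\Phi$ is continuous on $[-\infty,\infty]$.

\begin{definition}[Convergence rate]
The \emph{rate} of $\ol c$ is $r:=\lim_N\sqrt N\,|c_N-c^*|\in[0,\infty]$, when
this limit exists. Convergence is \emph{slow} if $r=\infty$, \emph{moderate} if
$0<r<\infty$, and \emph{fast} if $r=0$.
\end{definition}

\begin{theorem}[\citealp{MG}]\label{thm:main}
Let $\ol c$ be a right equilibrium of $I$ with rate $r$, whose limit $c^*$ is a
pivot point at which $s_A-s_B$ has right derivative $d\in(0,\infty)$. Then
\[
 \WP_A(I,\ol c)=\Phi\!\left(\frac{d\,r}{\sqrt{s(c^*)}}\right).
\]
In particular, $\ol c$ admits
\begin{enumerate}
\item a \emph{Jury theorem}, $\WP_A(I,\ol c)=1$, if it converges slowly;
\item a \emph{weak non-Jury theorem}, $\frac12<\WP_A(I,\ol c)<1$, if it
      converges moderately;
\item a \emph{strong non-Jury theorem}, $\WP_A(I,\ol c)=\frac12$, if it
      converges fast.
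\end{enumerate}
\end{theorem}

The hypotheses on $c^*$ are standing assumptions in \citet{MG}, which we have
written into the statement. Their proof takes $c^*$ to be a pivot point, $A$ to
be the leader, and the slope $m^*=d/s(c^*)$ of the margin to be positive (see
their Appendices~A and~C). Their constant in the moderate case,
$\Phi(\sqrt{s(c^*)}\,r\,m^*)$, equals the one above.

\subsection{Fixed Turnout}

For $x\in[-1,1]$, let $W(k,x)$ be the probability that $A$ gets a strict
majority of $k$ independent votes, each of which goes to $A$ with probability
$(1+x)/2$.

\begin{lemma}\label{lem:median}
$\displaystyle\sup_{x\in[-1,1]}\bigl|W(k,x)-\Phi(x\sqrt k)\bigr|\to0$ as
$k\to\infty$.
\end{lemma}

\begin{proof}
Place the $k$ voters independently and uniformly in $[-\sqrt k,\sqrt k]$, and
let those at or below $x\sqrt k$ vote for $A$. The votes then have the required
law. Candidate $A$ has a strict majority exactly when the \emph{median} voter,
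meaning the $(\lfloor k/2\rfloor+1)$-th from the left, votes for $A$.

The median voter has $\lfloor k/2\rfloor$ voters to her left and
$h:=\lfloor (k-1)/2\rfloor$ to her right. The density of her position is
therefore proportional to
\[
 g_k(u):=\Bigl(1+\frac u{\sqrt k}\Bigr)^{\lfloor k/2\rfloor}
         \Bigl(1-\frac u{\sqrt k}\Bigr)^{h}
        =\Bigl(1-\frac{u^2}{k}\Bigr)^{h}
         \Bigl(1+\frac u{\sqrt k}\Bigr)^{\lfloor k/2\rfloor-h}
\]
for $|u|<\sqrt k$, with $g_k(u):=0$ elsewhere. Hence
\begin{equation}\label{eq:ratio}
 W(k,x)=\int_{-\infty}^{x\sqrt k}g_k(u)\,du\Bigm/
        \int_{-\infty}^{\infty}g_k(u)\,du .
\end{equation}
Since $h/k\to\frac12$ and $\lfloor k/2\rfloor-h\in\{0,1\}$, we have
$g_k(u)\to e^{-u^2/2}$ for every $u$. For $k\ge4$ we have $h\ge k/4$, so
$0\le g_k(u)\le 2e^{-u^2/4}$. By dominated convergence,
$\delta_k:=\int|g_k(u)-e^{-u^2/2}|\,du\to0$. For every $x$, the numerator in
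Eq.~\eqref{eq:ratio} is within $\delta_k$ of $\sqrt{2\pi}\,\Phi(x\sqrt k)$, and
the denominator is within $\delta_k$ of $\sqrt{2\pi}$. The lemma follows.
\end{proof}

\subsection{Random Turnout}

\begin{proposition}\label{prop:turnout}
Let $(c_N)_N$ be any thresholds, and write $n_N:=n(c_N,N)$ and
$\ell_N:=\ell(c_N)$. If $n_N\to\infty$ and
$\ell_N\sqrt{n_N}\to z\in[-\infty,\infty]$, then $\WP_A(I,N,c_N)\to\Phi(z)$.
\end{proposition}

\begin{proof}
Let $K_N$ be the number of active voters. Given who is active, each active
voter independently supports $A$ with probability
$s_A(c_N)/s(c_N)=(1+\ell_N)/2$. Thus
\[
 \WP_A(I,N,c_N)=\mathbb E\bigl[W(K_N,\ell_N)\bigr].
\]
The variable $K_N$ is binomial with mean $n_N$ and variance at most $n_N$, so
$K_N/n_N\to1$ in probability by Chebyshev's inequality. Hence $K_N\to\infty$
and $\ell_N\sqrt{K_N}\to z$ in probability. By Lemma~\ref{lem:median} and the
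continuity of $\Phi$, we get $W(K_N,\ell_N)\to\Phi(z)$ in probability. As
$0\le W\le1$, the expectations converge too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $s(c_N)\to s(c^*)>0$, we have $n_N\to\infty$. Since $s_A-s_B$ vanishes at
$c^*$,
\[
 \ell_N\sqrt{n_N}
 =\frac{s_A(c_N)-s_B(c_N)}{c_N-c^*}\cdot
  \frac{\sqrt N\,(c_N-c^*)}{\sqrt{s(c_N)}}
 \;\longrightarrow\;\frac{d\,r}{\sqrt{s(c^*)}}.
\]
Now apply Proposition~\ref{prop:turnout}.
\end{proof}

\section{Classification of Polynomial PPMs}

Proposition~\ref{prop:turnout} can also be applied directly to the equilibrium
equation, without first finding the rate of convergence.

\begin{example}[Polynomial PPM]
For $q\in(0,1]$ and $\alpha,\beta>0$, let
$p(n,m):=\min\{q,\,m^{-\alpha}n^{-\beta}\}$, with $p(n,0):=q$.
\end{example}

The following classification is Proposition~6 of \citet{GM}. The proof below
needs no derivatives of the support functions.

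\begin{corollary}\label{cor:poly}
Let $I$ have a Polynomial PPM, and let $\ol c$ be an equilibrium with limit
$c^*\in(0,q)$. Suppose that $s(c^*)>0$ and that $s_A(c_N)>s_B(c_N)$ for all
large $N$. Then
\[
 \WP_A(I,\ol c)=
 \begin{cases}
  1 & \text{if }\alpha>2\beta,\\
  \Phi\bigl((c^*)^{-1/\alpha}\bigr) & \text{if }\alpha=2\beta,\\
  1/2 & \text{if }\alpha<2\beta.
 \end{cases}
\]
\end{corollary}

\begin{proof}
For large $N$ we have $c_N<q$ and $m(c_N)=\ell_N$, so
Eq.~\eqref{eq:equilibrium} reads $c_N=\ell_N^{-\alpha}n_N^{-\beta}$. Therefore
$\ell_N\sqrt{n_N}=c_N^{-1/\alpha}\,n_N^{1/2-\beta/\alpha}$. Since
$n_N\to\infty$, Proposition~\ref{prop:turnout} applies.
\end{proof}

The two strict inequalities appear interchanged in Table~1 and Section~6 of
\citet{MG}. The direction above agrees with their Lemma~12, their Figure~2, and
the earlier version.

\section{Discussion}

The proof separates the theorem into a probabilistic part and a strategic part.
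The first says that a large election is governed by the single number
$\ell\sqrt n$, and it holds whether or not the thresholds are in equilibrium.
The second only has to find the limit of that number. Ties and the parity of
the turnout need no separate argument, since Eq.~\eqref{eq:ratio} is exact for
strict majority among any $k\ge1$ voters.

Only one side of the pivot point enters Theorem~\ref{thm:main}. It therefore
also covers support functions that coincide on an interval ending at $c^*$, as
considered in Appendix~C of \citet{MG}.

\paragraph{Future directions}
Meir and Ghalme ask what happens when voters differ in how they estimate their
pivotality. The proof of Proposition~\ref{prop:turnout} uses only that the
ballots, including abstentions, are i.i.d., so it remains available in that
setting. We leave open the strategic part, namely the behavior of
$\ell\sqrt n$ in equilibrium.

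\begin{thebibliography}{99}

\bibitem[Bayes(1763)]{bayes}
Bayes, T. 1763. An essay towards solving a problem in the doctrine of chances.
\emph{Philosophical Transactions of the Royal Society of London}, 53: 370--418.

\bibitem[Berend and Paroush(1998)]{BP}
Berend, D.; and Paroush, J. 1998. When is Condorcet's Jury Theorem valid?
\emph{Social Choice and Welfare}, 15(4): 481--488.

\bibitem[David and Nagaraja(2003)]{DN}
David, H.~A.; and Nagaraja, H.~N. 2003. \emph{Order Statistics}. Third edition.
Wiley.

\bibitem[Downs(1957)]{downs}
Downs, A. 1957. \emph{An Economic Theory of Democracy}. Harper.

\bibitem[Ghalme and Meir(2024)]{GM}
Ghalme, G.; and Meir, R. 2024. Condorcet's Jury Theorem with abstention.
arXiv:2408.00317.

\bibitem[Hjort and Stoltenberg(2024)]{HS}
Hjort, N.~L.; and Stoltenberg, E.~A. 2024. Probability proofs for Stirling (and
more): the ubiquitous role of $\sqrt{2\pi}$. arXiv:2410.19555.

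\bibitem[Karge(2026)]{karge}
Karge, J. 2026. Learning when to abstain: jury theorems for epistemic
filtering. arXiv:2602.22413.

\bibitem[Meir and Ghalme(2025)]{MG}
Meir, R.; and Ghalme, G. 2025. On Condorcet's Jury Theorem with abstention.
arXiv:2510.18062.

\bibitem[Riker and Ordeshook(1968)]{riker}
Riker, W.~H.; and Ordeshook, P.~C. 1968. A theory of the calculus of voting.
\emph{American Political Science Review}, 62(1): 25--42.

\bibitem[Scheff\'e(1947)]{scheffe}
Scheff\'e, H. 1947. A useful convergence theorem for probability distributions.
\emph{Annals of Mathematical Statistics}, 18(3): 434--438.

\bibitem[Stigler(1973)]{stigler}
Stigler, S.~M. 1973. Laplace, Fisher, and the discovery of the concept of
sufficiency. \emph{Biometrika}, 60(3): 439--445.

\end{thebibliography}

\appendix

\section{Missing Proof}\label{apx:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:pivot}]
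We follow the argument of \citet{MG}. We have $0<c^*<c_N\le1$. If $s(c^*)=0$,
then both support functions vanish on $[0,c^*]$, contrary to the finiteness
assumption. So $s(c^*)>0$ and $n(c_N,N)\to\infty$. If $m(c^*)>0$, then
$m(c_N)\ge m(c^*)/2$ for large $N$, and Eq.~\eqref{eq:equilibrium} gives
\[
 c_N\le p\bigl(n(c_N,N),\,m(c^*)/2\bigr)\longrightarrow0,
\]
contradicting $c^*>0$. Hence $s_A(c^*)=s_B(c^*)>0$.
\end{proof}

\section{Tangent Support Functions}\label{apx:tangent}

Theorem~\ref{thm:main} can fail when $d=0$, even if $A$ leads everywhere to the
right of the pivot point.

\begin{example}
Take $p(n,m)=\min\{1,1/(mn)\}$ and
\[
 s_A(c)=\frac{1+c+(c-\frac12)^3}{4},\qquad
 s_B(c)=\frac{1+c-(c-\frac12)^3}{4}.
\]
Both functions are positive and increasing on $[0,1]$, and $s(1)=1$. The only
pivot point is $\frac12$, and $d=0$ there. For $c>\frac12$ we have
$m(c)\,n(c,N)=N(c-\frac12)^3/2$.

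For $N\le16$, the threshold $c_N=1$ is an equilibrium. For $N>16$, so is the
unique $c_N\in(\frac12,1)$ with $c_N(c_N-\frac12)^3=2/N$. Then
$c_N-\frac12=\Theta(N^{-1/3})$, so $\ol c$ is a right equilibrium that converges
slowly. Yet Corollary~\ref{cor:poly}, with $q=\alpha=\beta=1$, gives
$\WP_A(I,\ol c)=\frac12$.
\end{example}

\end{document}
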